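# Coordinate descent on the orthogonal group with missing coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Riemannian coordinate descent trains a $d\times d$ orthogonal matrix by rotating one pair of columns per iteration. Its known guarantees require all $d(d-1)/2$ pairs. We ask what happens when only the edges of a fixed connected graph may be used. Under the Robbins–Monro conditions, removing a single pair can destroy convergence. Yet $d-1$ pairs suffice with other schedules, because noise recovers the missing directions. For stepsizes $\alpha_k$ and Gaussian noise of temperature $\tau_k$, with summable discretization errors, we prove that the exact condition for driving the full gradient to zero on average is
$$\sum_k \alpha_k\,\tau_k^{\lceil \log_2 \mathrm{diam}\rceil}=\infty .$$
It is sufficient for every smooth loss, and necessary for every smooth loss with a nondegenerate global minimizer. On graphs of diameter two, minibatch noise alone is enough, provided that $\sum_k\alpha_k^2=\infty$ and each coordinate is scaled by its inverse noise variance.

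## 1 Introduction

Constraining the recurrent matrix of a neural network to be orthogonal helps to control its gradients, but makes full updates expensive. Massart and Abrol [1] proposed stochastic Riemannian coordinate descent (SRCD), which draws a pair of columns, estimates the corresponding partial derivative, and applies one Givens rotation. They proved convergence when the pair is uniform among all $D=d(d-1)/2$ pairs and the stepsizes satisfy the Robbins–Monro conditions $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$. They also observed that a small fraction of the coordinates carries most of the gradient.

This raises the question of whether SRCD needs all its coordinates. One could rotate only neighbouring columns, for instance, or only pairs containing the first column. In Euclidean space such a restriction is hopeless, since a coordinate that is never selected never moves. Givens rotations, however, do not commute, and those along any connected graph generate the whole rotation group.

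A missing rotation could therefore be programmed as a product of allowed ones. We are interested in the plain algorithm, which executes no such program and never evaluates a missing partial derivative. Without noise, it stops wherever the allowed derivatives vanish, and most such points are not stationary. We determine when noise repairs this.

### 1.1 Related works

**Coordinate descent on manifolds.** Givens coordinate descent was analysed by Shalit and Chechik [2], and with minibatch noise in [1]. General frameworks appear in [3, 4], and a recent exact-minimization variant in [5]. All these guarantees use directions that span the tangent space. Gutman and Ho-Nguyen [3] impose quantitative spanning conditions, and show that spanning alone is insufficient. Fixed non-spanning sets of directions are used in quantum circuit optimization, where the resulting loss of guarantees has been pointed out [6, 7].

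**Optimization along bracket-generating directions.** Deterministic horizontal gradient flows and their spurious critical sets are studied in [8]. The closest positive result we know is by Baudoin, Hairer and Teichmann [9]. Assuming a gradient estimate for the heat semigroup, they prove convergence of continuous-time hypoelliptic simulated annealing. They target global minima, with a temperature of order $1/\log t$. We target stationary points with a discrete algorithm, which allows polynomial schedules and an exact threshold.

**Ideas used in the proofs.** Entropy dissipation as a measure of stationarity comes from [10], and the absorption of minibatch noise into Gaussian noise from [11]. We also use comparison with the reversed dynamics [12], a speed limit in the spirit of [13], and the path method [14]. Noise-induced drift along a manifold of equilibria is studied in [15, 16]. Our counterexample with unequal noise levels is a version of the Brownian gyrator [17].

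### 1.2 Contributions

Let $m$ be the base-two logarithm of the graph's diameter, rounded up.

- We bound the full gradient along the iterates, with weights $\alpha_k\tau_k^m$ (Theorem 1). Nothing is assumed about the critical points of the loss. To our knowledge, this is the first stationarity guarantee for coordinate descent with a fixed non-spanning set of coordinates.
- We prove a matching lower bound for every connected graph and every smooth loss with a nondegenerate global minimizer (Theorem 2).
- For diameter two, we prove convergence from any starting point without added noise. We also show that this can fail without the inverse-variance scaling (Theorem 3).

## 2 Stochastic coordinate descent along a graph

We consider
$$\min_{W\in\mathcal O_d} f(W),\qquad \mathcal O_d=\{W\in\mathbb R^{d\times d}:W^\top W=I\}.\tag{P}$$
Unlike in [1], any unconstrained network parameters are held fixed.

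### 2.1 Geometry of the allowed coordinates

For $p=(i,j)$ with $i\ne j$, let $A_p$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. The Givens matrices and the partial derivatives are
$$G_p(\theta)=\exp(\theta A_p),\qquad \partial_pf(W)=\frac{d}{d\theta}f(WG_p(\theta))\Big|_{\theta=0}.$$
We write $\|\nabla f\|^2=\sum_{i<j}(\partial_{ij}f)^2$, which is twice the squared gradient norm of [1]. The Haar probability measure on $\mathcal O_d$ is denoted by $\mu$.

Fix a connected graph $\mathcal G$ on $\{1,\dots,d\}$ with edge set $E$. Define the *level* of a pair, and the top level, by
$$\ell(i,j)=\lceil\log_2\operatorname{dist}_{\mathcal G}(i,j)\rceil,\qquad m=\lceil\log_2\operatorname{diam}\mathcal G\rceil .$$
Let $V_t=\operatorname{span}\{A_p:\ell(p)\le t\}$, with $V_{-1}=\{0\}$. The triangle inequality in $\mathcal G$ gives
$$[V_t,V_t]\subset V_{t+1}.\tag{1}$$
Conversely, if $\ell(i,j)=t\ge1$, a middle vertex $l$ of a shortest path satisfies
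$$A_{ij}=[A_{il},A_{lj}],\qquad \ell(i,l)\le t-1,\quad\ell(l,j)\le t-1.\tag{2}$$

### 2.2 The algorithm

> **Algorithm 1: SRCD along $\mathcal G$.** Given $W^0$, for $k=0,1,\dots$:
> 1. Draw an edge $e=e_k$ uniformly from $E$, independently of the past.
> 2. Compute a minibatch estimate $\partial_ef(W^k)+\zeta_k$, and draw an independent $\xi_k\sim\mathcal N(0,1)$.
> 3. Set $\theta_k=-\alpha_k\lambda_e(W^k)\big(\partial_ef(W^k)+\zeta_k\big)+\sqrt{2\alpha_k\tau_k}\,\xi_k$.
> 4. Set $W^{k+1}=W^kG_e(\theta_k)$.

The sequences $\alpha_k>0$ and $\tau_k\ge0$ are deterministic, and the scalings $\lambda_e$ are smooth positive functions. The complete graph with $\lambda_e\equiv1$ and $\tau_k=0$ gives the orthogonal update of [1], up to normalization.

### 2.3 Convergence analysis

**Assumption 1.** The loss $f$ is $C^\infty$, and is normalized so that $\min f=0$. Given the past and $e_k$, the law of $\zeta_k$ depends only on $(W^k,e_k)$, has mean zero, and is supported in $[-\sigma,\sigma]$.

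Since $\mathcal O_d$ is compact, this covers independent minibatches from any finite sum of smooth losses. The first two theorems concern added Gaussian noise.

**Assumption 2.** We have $\lambda_e\equiv1$. The sequences $\alpha_k,\tau_k$ are nonincreasing, with $0<\tau_k\le1$ and $\alpha_k\le\kappa\tau_k$ for some constant $\kappa$. The matrix $W^0$ has a density $\rho_0$ with $S_0=\int\rho_0\log\rho_0\,d\mu<\infty$.

Under these assumptions, $C,c>0$ denote constants depending only on $f,\mathcal G,\sigma,\kappa$. The discretization error of step $k$ is measured by
$$\varepsilon_k=\alpha_k^2\tau_k+\sigma^4\alpha_k^2/\tau_k .$$

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every $K$,*
$$\sum_{k<K}\alpha_k\tau_k^m\,\mathbb E\|\nabla f(W^k)\|^2\le C\Big(\mathbb Ef(W^0)+\tau_0S_0+\sum_{k<K}\big(\alpha_k\tau_k^{m+1}+\varepsilon_k\big)\Big).$$

*Proof.* See Appendix A.1.

A minimizer is *nondegenerate* if its Hessian is positive definite.

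**Theorem 2 (Lower bound).** *Let Assumptions 1 and 2 hold, let $W^0$ be Haar distributed, and let $f$ have a nondegenerate global minimizer.*

*(a) There is $c>0$ such that $\mathbb E\|\nabla f(W^K)\|^2\ge c$ whenever $\tau_0+\sum_{k<K}(\alpha_k\tau_k^m+\varepsilon_k)\le c$.*

*(b) If $\tau_k\to0$ and $\sum_k(\alpha_k\tau_k^m+\varepsilon_k)<\infty$, then $\liminf_k\mathbb E\|\nabla f(W^k)\|^2>0$.*

*Proof.* See Appendix A.2.

**Corollary (Exact stepsize condition).** *In the setting of Theorem 2, suppose that $\tau_k\to0$ and $\sum_k\varepsilon_k<\infty$. Then*
$$\liminf_{k\to\infty}\mathbb E\|\nabla f(W^k)\|^2=0\quad\Longleftrightarrow\quad\sum_k\alpha_k\tau_k^{m}=\infty .$$
*When the series diverges, the average of $\mathbb E\|\nabla f(W^k)\|^2$ with weights $\alpha_k\tau_k^m$ tends to zero.*

*Proof.* If the series diverges, divide the bound of Theorem 1 by its partial sums. Otherwise apply Theorem 2(b). ∎

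We now remove the added noise. Write $s_e^2(W)=\mathbb E[\zeta_k^2\mid W^k=W,\ e_k=e]$.

**Theorem 3 (Minibatch noise alone).** *Let Assumption 1 hold, with $s_e^2$ continuous, $\tau_k=0$ and $\alpha_k\to0$.*

*(a) Suppose that $\operatorname{diam}\mathcal G=2$, that $\lambda_es_e^2\equiv1$ for every edge, and that $\sum_k\alpha_k^2=\infty$. Then, from any $W^0$,*
$$\frac{\sum_{k<K}\alpha_k^2\,\mathbb E\|\nabla f(W^k)\|^2}{\sum_{k<K}\alpha_k^2}\longrightarrow0 .$$

*In (b) and (c), let $f$ have a nondegenerate global minimizer $W^*$.*

*(b) Suppose that $\mathcal G$ is not complete. For any scalings, there are $c>0$ and a nonempty open set of starting points from which $\sum_k\alpha_k^2\le c$ implies $\inf_k\mathbb E\|\nabla f(W^k)\|^2\ge c$.*

*(c) Let $d=3$ and $E=\{e,e'\}$. Suppose that $\lambda_es_e^2\ne\lambda_{e'}s_{e'}^2$ and $\partial_e\partial_{e'}f\ne0$ at $W^*$. If $\sum_k\alpha_k^2=\infty$, then $\mathbb P(W^k\to W^*)=0$ from any starting point.*

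*Proof.* See Appendix A.3.

## 3 Examples

**One missing coordinate.** Run SRCD with $\lambda_e\equiv1$ and Gaussian gradient errors of constant variance $s^2$, a noise model allowed in [1]. This is the case $\sigma=0$, $\tau_k=s^2\alpha_k/2$. If $\sum\alpha_k^2<\infty$, then $\sum\alpha_k\tau_k^m<\infty$ for every $m\ge1$. By Theorem 2(b), for $d\geq3$ the convergence theorem of [1] becomes false when any one coordinate is removed. This already happens for $f(W)=\|W-I\|_F^2$.

**The star.** Rotate only pairs containing the first column. This uses $d-1$ coordinates and has diameter two. With positive smooth variances and $\lambda_e=s_e^{-2}$, Theorem 3 gives convergence for $\alpha_k=\alpha_0(k+1)^{-a}$ whenever $0<a\le1/2$. It gives failure for $a>1/2$ and small $\alpha_0$. Part (c) shows that neither $\lambda_e=1$ nor the root-mean-square scaling $\lambda_e=1/s_e$ works in general.

**The path.** Take $\alpha_k=(k+1)^{-3/4}$ and $\tau_k=(k+1)^{-b}$ with $0<b<1/2$. The condition of the corollary becomes
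$$\operatorname{diam}\mathcal G\le2^{\lfloor1/(4b)\rfloor}.$$
At the width $d=190$ used in [1], neighbouring columns provide $189$ of the $17\,955$ coordinates. Generating the farthest coordinate takes $188$ brackets, but the exponent is only $m=8$.

**Constant parameters.** With Haar initialization and $\alpha\le\tau^{m+2}$, Theorem 1 bounds the average squared gradient by $C(\tau+1/(K\alpha\tau^m))$. Hence accuracy $\epsilon$ takes polynomially many iterations in $1/\epsilon$ on every connected graph. By Theorem 2(a), reaching a sufficiently small fixed accuracy takes $\Theta(\alpha^{-1}\tau^{-m})$ iterations as $\tau\to0$.

## 4 Conclusions

Noise lets SRCD find stationary points using only the coordinates of a connected graph. Each doubling of the diameter costs exactly one factor of the temperature. Our results hold at fixed $d$, with constants that may grow quickly with $d$, and we claim no speed-up over the complete graph. The dependence on $d$, joint training with unconstrained parameters, and minibatch noise alone beyond diameter two are left open.

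## A Appendices

Throughout, set
$$a_t(x)=\max_{\ell(p)\le t}|\partial_pf(x)|,\qquad x\in\mathcal O_d .$$
These functions are bounded, Lipschitz, and nondecreasing in $t$. For $0<\tau\le1$ and a probability density $\rho$, define
$$w_j=\prod_{t=0}^{j-1}(\tau+a_t^2),\qquad v=\sqrt\rho\,e^{f/2\tau},$$
$$\Gamma(x)=e^{-f(x)/\tau}\sum_{e\in E,\,\pm}\big(v(xG_e(\pm\tau))-v(x)\big)^2,\qquad\mathcal E_\tau(\rho)=\int\Gamma\,d\mu .$$

### A.1 Proof of Theorem 1

Lemmas 1 and 2 show that $\mathcal E_\tau$, which involves only allowed rotations, controls all partial derivatives. Lemma 3 bounds $\mathcal E_\tau$ along the iterates.

A *word* is a finite sequence of letters $G_e(\pm\tau)$ with $e\in E$. We use the same symbol for a word and its product. Let $N=\lceil\tau^{-1/2}\rceil$.

**Lemma 1.** *For every ordered pair $p$ of level $t$, there is a word $c_p$ of at most $C\tau^{-t/2}$ letters with the following properties. For $1\le n\le N$,*
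$$c_p^{\,n}=I+n\tau A_p+O(\tau),$$
*and every prefix of $c_p^{\,n}$ has the form*
$$I+n'\tau A_p+B+O(\tau),\qquad0\le n'\le n,\quad B\in V_{t-1},\quad B=O(\sqrt\tau).$$

*Proof.* Say that a matrix has *type $t$* if it equals $I+B+O(\tau)$ with $B\in V_t$ and $B=O(\sqrt\tau)$. Inverses and products of boundedly many factors preserve type.

It suffices to construct $c_p=I+\tau A_p+O(\tau^{3/2})$ with all prefixes of type $t-1$. Indeed, we then have $c_p^{\,n}=I+n\tau A_p+O(n\tau^{3/2}+n^2\tau^2)$, and both claims follow.

For $t=0$, take $c_p=G_p(\tau)$. For $p=(i,j)$ of level $t\ge1$, choose $l$ as in (2) and put
$$U_1=c_{il}^N,\qquad U_2=c_{lj}^N,\qquad c_p=U_1U_2U_1^{-1}U_2^{-1}.$$
By induction, this word has $O(N\tau^{-(t-1)/2})$ letters and all its prefixes have type $t-1$. Also $U_1=I+\sqrt\tau A_{il}+O(\tau)$, and similarly for $U_2$. Hence
$$c_p-I=[U_1-I,U_2-I]\,U_1^{-1}U_2^{-1}=\tau A_{ij}+O(\tau^{3/2}).\qquad∎$$

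**Lemma 2.** *For $0\le j\le m+1$, every $0<\tau\le1$ and every density $\rho$,*
$$\int w_j\,\rho\,d\mu\le C\big(\tau^j+\mathcal E_\tau(\rho)\big).$$

*Proof.* The case $j=0$ is trivial. Let $j\ge1$. We will choose constants $M\ge\max(1,\max a_m)$ and $\Lambda\ge2M$. In this proof $C$ is independent of them, while $C'$ may depend on them.

Outside $\mathcal A=\{a_{j-1}\ge\Lambda\sqrt\tau\}$ we have $w_j\le C'\tau^j$.

*A descending path from each $x\in\mathcal A$.* Let $t\le j-1$ be the least index with $b:=a_t(x)\ge\Lambda\sqrt\tau$. Choose an ordered pair $p$ of level $t$ with $\partial_pf(x)=-b$, breaking ties in a fixed order. Let $n\in\{1,2,4,\dots\}$ satisfy $M\le nb<2M$. Then $n\le N$.

Let $x=x_0,x_1,\dots,x_L$ be obtained by multiplying $x$ on the right by the successive prefixes of $c_p^{\,n}$. At $x$, all derivatives of level below $t$ are at most $\Lambda\sqrt\tau$ in absolute value. Lemma 1 and Taylor's formula therefore give
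$$\|x_i-x\|\le C\sqrt\tau,\qquad f(x_i)\le f(x)+C'\tau,\qquad f(x_L)\le f(x)-(M-C)\tau.\tag{3}$$
The first bound implies $w_j(x)\le Cw_j(x_L)$. For $\Lambda$ large it also implies $|\partial_pf(x_i)|\in[b/2,3b/2]$, so every $x_i$ lies in
$$\mathcal S_{p,n}=\{y:M/2\le n|\partial_pf(y)|<3M\}.$$
Moreover, $w_j(x)\le C'\tau^tb^2$ and $L\le C'\tau^{-t/2}/b$. Thus
$$w_j(x)L^2\le C'.\tag{4}$$

*Integration over $x$.* By Cauchy–Schwarz,
$$v(x)^2\le2v(x_L)^2+2L\sum_{i<L}\big(v(x_{i+1})-v(x_i)\big)^2 .$$
Multiplying by $w_j(x)e^{-f(x)/\tau}$ and using (3) and (4) yields
$$w_j(x)\rho(x)\le Ce^{-M}w_j(x_L)\rho(x_L)+\frac{C'}L\sum_{i<L}\Gamma(x_i).$$
Partition $\mathcal A$ according to $(p,n)$. On each piece, $x\mapsto x_i$ is a fixed right translation, so it preserves $\mu$, and it maps the piece into $\mathcal S_{p,n}$. For each of the $2D$ ordered pairs, a point belongs to $\mathcal S_{p,n}$ for at most three values of $n$. Therefore
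$$\int w_j\rho\,d\mu\le C'\tau^j+6DCe^{-M}\int w_j\rho\,d\mu+6DC'\mathcal E_\tau(\rho).$$
Choose $M$ so that $6DCe^{-M}\le1/2$, and then choose $\Lambda$. ∎

Let $\rho_k$ be the density of $W^k$. Let $\bar W^{k+1}$ be the result of step $k$ with $\zeta_k$ replaced by zero.

**Lemma 3.** *There are numbers $\delta_k\ge\varepsilon_k$ such that*
$$\sum_{k<K}\delta_k\le C\Big(\mathbb Ef(W^0)+\tau_0S_0+\sum_{k<K}\varepsilon_k\Big),\tag{5}$$
$$\alpha_k\,\mathcal E_{\tau_k}(\rho_k)\le C\delta_k.\tag{6}$$
*Moreover, for every smooth $\Phi$,*
$$\big|\mathbb E\Phi(W^{k+1})-\mathbb E\Phi(W^k)\big|\le C\Big(\frac{\delta_k}{\tau_k}\,\mathbb E\big[(\Phi(\bar W^{k+1})-\Phi(W^k))^2\big]\Big)^{1/2}+C_\Phi\,\varepsilon_k.\tag{7}$$

*Proof.* We drop the index $k$ from $\alpha,\tau,\varepsilon,\delta$. Let $q_x(\theta)$ be the density of $\theta_k$ given $W^k=x$ and $e_k=e$. Let $\gamma_x$ be the density of $\mathcal N(-\alpha\partial_ef(x),2\alpha\tau)$.

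Write $y=xG_e(\theta)$. On triples $(x,e,\theta)$, take the product of the Haar, uniform and Lebesgue measures. It is preserved by the involution $(x,e,\theta)\mapsto(y,e,-\theta)$. Hence
$$P=\rho_k(x)q_x(\theta),\quad\bar P=\rho_k(x)\gamma_x(\theta),\quad P^*=\rho_{k+1}(y)\gamma_y(-\theta),\quad\tilde P=\rho_k(y)\gamma_y(-\theta)$$
are all probability densities. Define
$$\delta=\tau\,\mathrm{KL}(P\|P^*)+\varepsilon .$$

*Step 1: the minibatch error.* Let $\zeta,\zeta'$ be independent copies of the noise given $(x,e)$. Jensen's inequality, a Gaussian integral and Hoeffding's lemma give
$$\mathrm{KL}(q_x\|\gamma_x)\le\log\int\frac{q_x^2}{\gamma_x}=\log\mathbb E\,e^{\alpha\zeta\zeta'/2\tau}\le\frac{\alpha^2\sigma^4}{8\tau^2}.$$
So $\tau\,\mathrm{KL}(P\|\bar P)\le\varepsilon$.

*Step 2: proof of (5).* Put $g=\partial_ef(x)$ and $g'=\partial_ef(y)$. Expanding the Gaussian exponents gives
$$\tau\log\frac{\gamma_x(\theta)}{\gamma_y(-\theta)}=f(x)-f(y)+R,\tag{8}$$
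where
$$R=f(y)-f(x)-\tfrac\theta2(g+g')+\tfrac\alpha4(g'^2-g^2).$$
By Taylor's formula,
$$R=-\tfrac1{12}\theta^3\partial_e^3f(x)+\tfrac12\alpha\theta g\,\partial_e^2f(x)+O(\theta^4+\alpha\theta^2).\tag{9}$$
Given $(x,e)$, we have $\mathbb E\theta=-\alpha g$. Since $\alpha\le\kappa\tau$, each of $\alpha\mathbb E\theta^2$, $|\mathbb E\theta^3|$ and $\mathbb E\theta^4$ is $O(\alpha^2\tau)$. Thus $\mathbb ER\le C\alpha^2(\tau+\mathbb Eg^2)$.

Set $F_k=\mathbb Ef(W^k)\ge0$ and $S_k=\int\rho_k\log\rho_k\,d\mu\ge0$. A second-order expansion of $f$ gives $\alpha\mathbb Eg^2\le F_k-F_{k+1}+C\alpha\tau$. By (8),
$$\tau\,\mathrm{KL}(P\|P^*)=\tau(S_k-S_{k+1})+F_k-F_{k+1}+\tau\,\mathrm{KL}(P\|\bar P)+\mathbb ER .$$
Nonnegativity of relative entropy shows inductively that $S_{k+1}$ is finite. We obtain
$$\delta_k\le\tau_k(S_k-S_{k+1})+(1+C\alpha_k)(F_k-F_{k+1})+C\varepsilon_k .$$
Both coefficient sequences are nonincreasing, so summation by parts proves (5).

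*Step 3: proof of (6).* The Hellinger distance $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_{L^2}$ satisfies $\mathsf h^2\le\mathrm{KL}$. By Step 1 and the triangle inequality, $\mathsf h(\bar P,P^*)^2\le2\delta/\tau$.

Let $v=\sqrt{\rho_k}\,e^{f/2\tau}$ and $v'=\sqrt{\rho_{k+1}}\,e^{f/2\tau}$. By (8),
$$\sqrt{\bar P}-\sqrt{P^*}=\sqrt{\gamma_y(-\theta)}\;e^{-f(y)/2\tau}\big(v(x)e^{R/2\tau}-v'(y)\big).$$
Put $\eta=\sqrt{\alpha\tau}$, so that $\alpha\le C\eta$ and $\eta\le C\tau$. For $|\theta|\le2\eta$ we have $\gamma_y(-\theta)\ge c/\eta$. In this range (9) gives $|R|\le C\alpha\eta$, and hence
$$(e^{R/2\tau}-1)^2\le C\alpha^3/\tau\le C\delta/\tau .$$
Let $\|\cdot\|_*$ be the norm of $L^2(e^{-f/\tau}\mu)$, and let $T_su(x)=u(xG_e(s))$. The operators $T_s$ are uniformly bounded for $|s|=O(\tau)$, and $\|v\|_*=1$. The last three estimates therefore give, for each edge,
$$\frac1\eta\int_{-2\eta}^{2\eta}\|T_sv-v'\|_*^2\,ds\le C\delta/\tau .$$
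For $|h|,|s|\le\eta$,
$$\|T_hv-v\|_*\le C\big(\|T_{s+h}v-v'\|_*+\|T_sv-v'\|_*\big),$$
$$\|v-v'\|_*\le\|v-T_sv\|_*+\|T_sv-v'\|_* .$$
Squaring these inequalities and averaging over $s$ yields, in turn,
$$\sup_{|h|\le\eta}\|T_hv-v\|_*^2\le C\delta/\tau,\qquad\|v-v'\|_*^2\le C\delta/\tau.\tag{10}$$
Split a rotation by $\pm\tau$ into $\lceil\tau/\eta\rceil\le C\tau/\eta$ equal rotations. Then
$$\|T_{\pm\tau}v-v\|_*^2\le C(\tau/\eta)^2\,\delta/\tau=C\delta/\alpha,$$
which proves (6).

*Step 4: proof of (7).* We have $\mathsf h(P^*,\tilde P)=\|v-v'\|_*$, so (10) gives $\mathsf h(\bar P,\tilde P)^2\le C\delta/\tau$. The involution exchanges $\bar P$ and $\tilde P$, and changes the sign of $u=\Phi(y)-\Phi(x)$. By Cauchy–Schwarz,
$$\Big|\int u\bar P\Big|=\frac12\Big|\int u(\bar P-\tilde P)\Big|\le\mathsf h(\bar P,\tilde P)\Big(\int u^2\bar P\Big)^{1/2}.$$
Finally, $\zeta_k$ is conditionally centred, so Taylor's formula gives
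$$|\mathbb E\Phi(W^{k+1})-\mathbb E\Phi(\bar W^{k+1})|\le C_\Phi\alpha^2\sigma^2\le C_\Phi\varepsilon.\qquad∎$$

*Proof of Theorem 1.* We have $\tau^m\|\nabla f\|^2\le Dw_{m+1}$. Lemma 2 with $j=m+1$ and (6) give
$$\alpha_k\tau_k^m\,\mathbb E\|\nabla f(W^k)\|^2\le C(\alpha_k\tau_k^{m+1}+\delta_k).$$
Sum over $k$ and apply (5). ∎

### A.2 Proof of Theorem 2

We construct a function that allowed rotations can change only slowly.

**Lemma 4.** *Let $W^*$ be a nondegenerate minimizer. There is a smooth function $\Phi$ on $\mathcal O_d$ with $\Phi(W^*)=0$ and $d\Phi(W^*)\ne0$ such that, everywhere,*
$$|\Phi|\le C\|\nabla f\|,\qquad|\partial_e\Phi|\le C\,a_0a_1\cdots a_{m-1}\quad(e\in E).$$

*Proof.* Let $Z_i=\{a_i=0\}$ for $0\le i<m$, and let $Z_{-1}=\mathcal O_d$.

*Retractions.* Fix $0\le i<m$. At $W^*$, the differential of the map $(\partial_pf)_{\ell(p)\le i}$ along $V_i$ is a principal block of the Hessian, hence invertible. So $Z_i$ is a submanifold near $W^*$. The implicit function theorem gives a smooth $B(W)\in V_i$ near $W^*$ such that
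$$\Pi_i(W):=We^{B(W)}\in Z_i,\qquad\|B(W)\|_F\le Ca_i(W).$$
We work in a Frobenius ball of radius $2r$ about $W^*$, with $r$ so small that these statements hold uniformly for all $i$ and $\|\nabla f(W)\|\ge c\|W-W^*\|_F$.

Put $Q=\Pi_i(W)$. For a pair $q$, differentiating the exponential gives
$$\Omega:=Q^{-1}\partial_qQ=\sum_{n\ge0}(-\operatorname{ad}_B)^n\Big(\frac{A_q}{n!}+\frac{\partial_qB}{(n+1)!}\Big).$$
Write $\Omega=\sum_p\Omega_pA_p$, and let $t=\max(i,\ell(q))$. By (1), the $n$th term lies in $V_{t+n}$. Hence $\Omega$ is bounded, and
$$|\Omega_p|\le Ca_i(W)^{\ell(p)-t}\qquad\text{if }\ell(p)>t.\tag{11}$$
Since $Q\Omega$ is tangent to $Z_i$, the invertibility above bounds the components of level at most $i$ by those of higher level. Therefore
$$\|\Omega\|\le Ca_i(W)\qquad\text{if }t=i.\tag{12}$$

*Downward induction.* Put $b_t=a_t\cdots a_{m-1}$, with $b_m=1$. For $i=m,\dots,0$, we construct a smooth $\Phi_i$, supported within distance $2^{-i}r$ of $W^*$, such that
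$$|\partial_q\Phi_i|\le C\,b_{\max(i,\ell(q))}\qquad\text{for all pairs }q.\tag{13}$$
Near $W^*$, the manifold $Z_{m-1}$ has positive dimension, because some pair has level $m$. Choose any $\Phi_m$ with the required support that vanishes at $W^*$ and has nonzero differential there along $Z_{m-1}$. Then (13) is trivial.

Given $\Phi_{i+1}$, set
$$\Phi_i(W)=\chi(B(W))\,\Phi_{i+1}(\Pi_i(W)),$$
extended by zero outside the ball. Here $\chi$ is smooth, equals $1$ near $0$, and is supported in $\|B\|_F\le2^{-i-1}r$. The support condition follows from $\|\Pi_i(W)-W\|_F\le\|B(W)\|_F$.

The term of $\partial_q\Phi_i$ in which $\chi$ is differentiated is nonzero only where $a_i\ge c$. There the right side of (13) is bounded below. It remains to estimate
$$\partial_q(\Phi_{i+1}\circ\Pi_i)(W)=\sum_p\Omega_p\,\partial_p\Phi_{i+1}(Q).$$
For $s\ge i$ we have $a_s(Q)\le a_s(W)+Ca_i(W)\le Ca_s(W)$. Thus $|\partial_p\Phi_{i+1}(Q)|\le Cb_u(W)$, where $u=\max(i+1,\ell(p))$. There are two cases.

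- If $u\le t$, then $b_u\le Cb_t$ and $\Omega_p$ is bounded.
- If $u>t$, then either $u=\ell(p)$, or $u=i+1$ and $t=i$. By (11) or (12) respectively, $|\Omega_p|\le Ca_i^{u-t}$. Also $a_i^{u-t}b_u\le b_t$.

This proves (13).

Take $\Phi=\Phi_0$. Every $\Pi_i$ fixes $Z_{m-1}$ near $W^*$, so $\Phi=\Phi_m$ on that set. Hence $\Phi(W^*)=0$ and $d\Phi(W^*)\ne0$. On the support of $\Phi$, we have $|\Phi|\le C\|W-W^*\|_F\le C\|\nabla f\|$. ∎

*Proof of Theorem 2.* First allow any initial density of finite entropy. By Lemma 4,
$$|\Phi(xG_e(\theta))-\Phi(x)|\le C|\theta|\prod_{t<m}\big(a_t(x)+|\theta|\big).$$
The angle defining $\bar W^{k+1}$ is at most $C\sqrt{\alpha_k\tau_k}\,(1+|\xi_k|)$ in absolute value. Lemma 2 with $j=m$ and (6) therefore give
$$\mathbb E\big[(\Phi(\bar W^{k+1})-\Phi(W^k))^2\big]\le C\alpha_k\tau_k\int w_m\rho_k\,d\mu\le C\tau_k(\alpha_k\tau_k^m+\delta_k).$$
By (7), one step changes $\mathbb E\Phi$ by at most $C(\alpha_k\tau_k^m+\delta_k)$. Summing and using (5), we get
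$$\mathbb E\Phi(W^K)\ge\mathbb E\big[(\Phi-C_1f)(W^0)\big]-C_1\Big(\tau_0S_0+\sum_{k<K}(\alpha_k\tau_k^m+\varepsilon_k)\Big),\tag{14}$$
with $C_1$ independent of the initial law and of the schedule.

The function $\Phi-C_1f$ vanishes at $W^*$ and has nonzero differential there. It is therefore at least some $2\beta>0$ on a nonempty open set $U$. Start the algorithm uniformly on $U$, so that $S_0=\log(1/\mu(U))$. If $\tau_0+\sum_{k<K}(\alpha_k\tau_k^m+\varepsilon_k)$ is below a small constant, then (14) gives $\mathbb E\Phi(W^K)\ge\beta$. Since $|\Phi|\le C\|\nabla f\|$, it follows that
$$\mathbb E\|\nabla f(W^K)\|^2\ge(\beta/C)^2.\tag{15}$$
Haar measure dominates $\mu(U)$ times the uniform law on $U$. This proves (a).

For (b), choose $k_0$ such that $\tau_{k_0}+\sum_{k\ge k_0}(\alpha_k\tau_k^m+\varepsilon_k)$ is below the same constant. At each step, $q_x(\theta)$ has a positive lower bound on $|\theta|\le1$, uniformly in $x$ and $e$. By invariance of $\mu$, the condition $\inf\rho_k>0$ then implies $\inf\rho_{k+1}>0$. So the law of $W^{k_0}$ dominates a positive multiple of the uniform law on $U$. Use the Markov property and apply (15) to the chain restarted at time $k_0$. ∎

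### A.3 Proof of Theorem 3

Without Gaussian noise the iterates need not have densities. We replace entropy by a Lyapunov function, built from the following matrix inequality.

**Lemma 5.** *For all $n$ and $L$ there is $c>0$ with the following property. For every real $n\times n$ matrix $H$ with $\|H\|_F\le L$ and every $\delta>0$, there is a symmetric $P$ such that*
$$I+\tfrac12(HP+PH^\top)\succ0,\qquad\operatorname{tr}(H+HPH^\top)<\delta-c\|H-H^\top\|_F^2 .$$

*Proof.* Minimize $\operatorname{tr}(H+HPH^\top)$ subject to $I+\frac12(HP+PH^\top)\succeq0$. The point $P=0$ is strictly feasible, so strictly feasible points approach the infimum. If the infimum is $-\infty$, we are done. Otherwise, semidefinite duality gives $\Sigma\succeq0$ such that
$$\Sigma H+H^\top\Sigma=2H^\top H\tag{16}$$
and the infimum equals $-J$, where $J=\operatorname{tr}\Sigma-\operatorname{tr}H$.

By (16), $\ker\Sigma\subset\ker H$, so $H=H\Sigma^+\Sigma$, with $\Sigma^+$ the pseudoinverse. Multiplying (16) by $\Sigma^+$ and taking traces gives $\operatorname{tr}H=\operatorname{tr}(H\Sigma^+H^\top)$. Consequently
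$$J=\operatorname{tr}\big((\Sigma-H)\Sigma^+(\Sigma-H)^\top\big)\ge0 .$$
Since $\Sigma-H$ vanishes on $\ker\Sigma$,
$$\tfrac14\|H-H^\top\|_F^2\le\|\Sigma-H\|_F^2\le J\operatorname{tr}\Sigma=J(J+\operatorname{tr}H).$$
Treating $J\le1$ and $J>1$ separately gives $J\ge c\|H-H^\top\|_F^2$. ∎

*Proof of Theorem 3.* Constants may now depend on the scalings. Define
$$X_e=\sqrt{\lambda_e}\,\partial_e,\qquad g=(X_ef)_{e\in E},\qquad H_{ee'}=X_eg_{e'},\qquad Z=\{g=0\}.$$
For smooth $\Psi$, write $X\Psi=(X_e\Psi)_{e\in E}$. Taylor's formula gives
$$|E|\;\mathbb E\big[\Psi(W^{k+1})-\Psi(W^k)\mid W^k\big]=-\alpha_k\,g^\top X\Psi+\frac{\alpha_k^2}2\sum_e\lambda_e^2s_e^2\,\partial_e^2\Psi+O_\Psi\big(\alpha_k^2|g|^2+\alpha_k^3\big).\tag{17}$$

*(a)* On $Z$ we have $H_{ee'}-H_{e'e}=\sqrt{\lambda_e\lambda_{e'}}\,[\partial_e,\partial_{e'}]f$. The diameter is two, so by (2) every missing derivative is such a bracket. Hence $\|\nabla f\|\le C\|H-H^\top\|_F$ on $Z$.

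Fix $\delta>0$. The conditions of Lemma 5 are open in $H$ and convex in $P$. A partition of unity therefore gives a smooth symmetric field $P(W)$ satisfying them at every point of the compact set $Z$. Set
$$\Psi=f+\tfrac12\chi(|g|)\,g^\top Pg,$$
where $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near $0$, and vanishes outside $[0,r]$. Then
$$g^\top X\Psi=g^\top(I+\chi HP)g+O_\delta\big(r+\sup_t|t\chi'(t)|\big)|g|^2 .$$
For small $r$, the symmetric part of $I+\chi HP=(1-\chi)I+\chi(I+HP)$ is positive definite, uniformly in $W$, $r$ and $\chi$. Letting $\chi$ vary slowly in $\log t$ makes $\sup_t|t\chi'(t)|$ arbitrarily small. We can thus arrange that
$$g^\top X\Psi\ge c_\delta|g|^2\quad\text{everywhere}.$$
On $Z$,
$$\sum_e\lambda_e\partial_e^2\Psi=\operatorname{tr}(H+HPH^\top)\le\delta-c\|\nabla f\|^2,$$
with $c$ independent of $\delta$. By compactness, the left side is at most $2\delta-c\|\nabla f\|^2+C_\delta|g|^2$ everywhere.

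Insert these bounds and $\lambda_es_e^2=1$ into (17). For large $k$, the term $-\alpha_kc_\delta|g|^2$ absorbs all terms of order $\alpha_k^2|g|^2$. Hence
$$|E|\,\big(\mathbb E\Psi(W^{k+1})-\mathbb E\Psi(W^k)\big)\le\frac{\alpha_k^2}2\big(3\delta-c\,\mathbb E\|\nabla f(W^k)\|^2\big).$$
Since $\Psi$ is bounded and $\sum\alpha_k^2=\infty$, the limit superior of the average in (a) is at most $3\delta/c$. Let $\delta\to0$.

*(b)* Here $m\ge1$, so the function of Lemma 4 satisfies $|X\Phi|\le C|g|$. By (17), one step changes $\mathbb E\Phi$ by at most $C(\alpha_k\mathbb E|g|^2+\alpha_k^2)$. Applying (17) to $f$ gives
$$\sum_{k<K}\alpha_k\,\mathbb E|g(W^k)|^2\le C\Big(f(W^0)+\sum_{k<K}\alpha_k^2\Big).$$
Thus $\mathbb E\Phi(W^K)\ge(\Phi-C_1f)(W^0)-C_1\sum_k\alpha_k^2$ for some constant $C_1$. Choose the open set $U$ as after (14), and conclude as in (15).

*(c)* Label the two edges $1,2$, and take $\Phi$ from Lemma 4. Near $W^*$, the set $Z$ is a regular level set of $g$, and $X\Phi$ vanishes on it. Hence $X\Phi=Yg$ near $W^*$ for a smooth $2\times2$ matrix field $Y$.

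Adding $\frac12g^\top Pg$ to $\Phi$, with $P$ constant and symmetric, replaces $Y$ by $Y+HP$ and leaves $d\Phi(W^*)$ unchanged. The matrix $H(W^*)$ is symmetric positive definite, so we can solve $HP+PH=-(Y+Y^\top)$ at $W^*$. We may therefore assume that
$$Y(W^*)=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix}.$$
At $W^*$ we then have $[X_1,X_2]\Phi=-\omega\operatorname{tr}H$. The fields $X_1,X_2,[X_1,X_2]$ span the tangent space, $X\Phi(W^*)=0$, and $d\Phi(W^*)\ne0$. Thus $\omega\ne0$, and at $W^*$
$$\sum_e\lambda_e^2s_e^2\,\partial_e^2\Phi=\omega H_{12}\,(\lambda_1s_1^2-\lambda_2s_2^2)\ne0 .$$
Change the sign of $\Phi$ if necessary to make this negative. It remains negative for $\Psi=\Phi+\delta f$ when $\delta>0$ is small. In a sufficiently small neighbourhood $U$ of $W^*$, we also have $g^\top X\Psi=g^\top Yg+\delta|g|^2\ge0$.

After shrinking $U$, (17) shows that the conditional increment of $\Psi$ is at most $-c\alpha_k^2$ whenever $W^k\in U$ and $k$ is large. Stopping at the first exit from $U$ after a large time $k_0$ gives
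$$c\;\mathbb P\big(W^k\in U\text{ for all }k\ge k_0\big)\sum_{k=k_0}^{K}\alpha_k^2\le2\max|\Psi|\qquad\text{for all }K.$$
This probability is therefore zero for every large $k_0$, so $\mathbb P(W^k\to W^*)=0$. ∎
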